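\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\IF}{\mathrel{\texttt{:-}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\At}{\mathcal{A}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\NR}{\mathit{NR}}
\newcommand{\NANT}{\mathit{NANT}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\eex}{\hfill$\Box$}

\title{Optimal Assumptions for Justifications of Normal Logic Programs:\\
An Exact Graph Criterion and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
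\maketitle

\begin{abstract}
An \emph{off-line justification} explains the truth value of an atom in an
answer set, starting from a set of atoms assumed to be false. Pontelli, Son
and Elkhatib proved that every atom of a finite normal program has a
justification without negative cycles once all \emph{tentative assumptions}
are made. This paper studies how far the assumptions can be reduced, for
ground normal programs of any cardinality, when any false atom may be
assumed. If the dependency graph has no \emph{escaping walk}, a kind of
infinite regress through negation, then every answer set has an
\emph{optimal} set of assumptions, no part of which can be traded for a
smaller one. On every other dependency graph, some program has an answer set
without even an inclusion-minimal set of assumptions. In the absence of
escaping walks, an optimal set has at most $f(k)$ atoms if there are no $k+1$
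even cycles with pairwise disjoint sets of negative edges; here $f$ is the
Erd\H{o}s--P\'osa function of directed cycles. For planar dependency graphs
the bound is $k$. Both bounds are attained, for every $k$, by finite programs.
\end{abstract}

\section{Introduction}

In \emph{answer set programming (ASP)}, the solutions of a problem are
described as the answer sets of a logic program~\cite{GL88}. An answer set
tells us which atoms hold, but not why. Some of its truth values are choices,
and the others follow from these choices by the rules. A good explanation
keeps the two apart, as the next example illustrates.

\begin{example}\label{ex:lamp}
The following program describes a lamp with a toggle button, over the time
points $0,s(0),s(s(0)),\dots$, which we write as $0,1,2,\dots$
\[
\begin{array}{lll@{\qquad}lll}
\mathit{push}(T) &\IF& \naf \mathit{idle}(T). &
\mathit{on}(s(T)) &\IF& \mathit{push}(T),\ \naf \mathit{on}(T).\\
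\mathit{idle}(T) &\IF& \naf \mathit{push}(T). &
\mathit{on}(s(T)) &\IF& \mathit{idle}(T),\ \mathit{on}(T).\\
&&& \mathit{lit} &\IF& \mathit{on}(T).
\end{array}
\]
In one answer set the button is never pushed. To explain it, we have to
assume that each $\mathit{push}(n)$ is false. Nothing else has to be assumed:
the rules then show that the lamp is never on. \eex
\end{example}

Pontelli, Son and Elkhatib~\cite{PSE09} formalized such explanations as
graphs, called \emph{off-line justifications}. Their main result
(Propositions~1 and~2 of that paper) concerns a finite ground normal program
and an answer set $M$. The \emph{tentative assumptions} are the atoms that
occur negated, are false in $M$, and are undefined in the well-founded model.
If all of them are assumed false, then well-founded reasoning recovers $M$,
and every atom has a justification without negative cycles.

An assumed atom is left unexplained, so one wants to assume little. In
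Example~\ref{ex:lamp}, the atom $\mathit{on}(5)$ is a tentative assumption,
and its justification says only that it was assumed to be false. Later
systems therefore search for minimal or minimum sets of
assumptions~\cite{TSB21,ATSB23}, and the main theorem of~\cite{ATSB23} states
that minimal sets exist in a finite setting. Two issues remain.
\begin{itemize}
\item Minimality does not tell us how many assumptions are needed. The
tentative assumptions are a poor estimate. For the rules
$a_i \IF \naf a_{i+1}$, with indices modulo $2n$, each answer set has $n$ of
them, although one is enough.
\item With function symbols the ground program is infinite, and minimal sets
need not exist.
\begin{example}\label{ex:ray}
The program $p(X) \IF \naf p(s(X))$ has an answer set in which $p(n)$ holds
exactly for even $n$. A set of false atoms recovers this answer set if and
only if it is infinite. No such set is minimal. \eex
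\end{example}
Counting is also too coarse for infinite programs. In
Example~\ref{ex:lamp}, the necessary assumptions and the tentative ones have
the same cardinality.
\end{itemize}

We settle both issues in terms of the dependency graph, for ground normal
programs of any cardinality. Call a set $U$ of false atoms \emph{sufficient}
if well-founded reasoning recovers $M$ from it. Call it \emph{optimal} if, in
addition, $|U\setminus V|\le|V\setminus U|$ for every sufficient set $V$. The
obstacle to optimality is an \emph{escaping walk}. This is an infinite walk
that visits each atom finitely often and traverses infinitely many negative
edges, with an even number of them between any two visits to the same atom.

If there is no escaping walk, then every answer set has an optimal set, and
every atom is justified from it without negative cycles
(Theorem~\ref{th:exist}). The criterion is exact: every graph with an
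escaping walk is the dependency graph of a program for which some answer set
has no minimal sufficient set (Theorem~\ref{th:exact}).

For programs without escaping walks we also bound the size of optimal sets
(Theorem~\ref{th:size}). If at most $k$ even cycles can be chosen with no
negative edge in common, then $f(k)$ assumptions are enough, however large
the program is. Here $f$ is the function in the theorem of Reed, Robertson,
Seymour and Thomas~\cite{RRST96}, on which this bound relies. If the
dependency graph is planar, then $k$ assumptions are enough. Neither bound
can be lowered. For finite programs, where optimal sets trivially exist,
these bounds are our improvement on~\cite{PSE09}. Theorem~\ref{th:ta} gives a
version, under stronger hypotheses, in which only tentative assumptions are
used. The proofs are collected in the Appendix.

\section{Background}

\subsection{Logic Programming Language}

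Let $\At$ be a set of ground atoms, finite or infinite. A \emph{literal} is
an atom $b$ or an expression $\naf b$. A \emph{rule} $r$ has the form
\[
h \IF b_1,\dots,b_m,\ \naf c_1,\dots,\naf c_n. \qquad (m,n\ge 0)
\]
We write $\mathit{head}(r)=h$, $\mathit{pos}(r)=\{b_1,\dots,b_m\}$ and
$\mathit{neg}(r)=\{c_1,\dots,c_n\}$. The finite set of literals on the right
is the \emph{body} of $r$. A \emph{program} $P$ is any set of rules over
$\At$. Rules with variables, possibly with function symbols, stand for their
ground instances. We let $\NANT(P)=\bigcup_{r\in P}\mathit{neg}(r)$. The
axiom of choice is used freely.

\subsection{Answer Sets and the Well-Founded Model}

An \emph{interpretation} is a pair $I=\langle I^+,I^-\rangle$ of disjoint
sets of atoms, the true and the false ones. An atom is \emph{defined} in $I$
if it lies in $I^+\cup I^-$, and $\naf b$ has the value opposite to that of
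$b$. We write $I\sqsubseteq J$ if $I^+\subseteq J^+$ and $I^-\subseteq J^-$.
An interpretation $M$ that defines all atoms is an \emph{answer set} of $P$
if $M^+$ is the least model of
\[
P^M=\{\mathit{head}(r)\IF \mathit{pos}(r)\mid r\in P,\
\mathit{neg}(r)\cap M^+=\emptyset\}.
\]
Since bodies are finite, each atom of $M^+$ enters this least model after
finitely many rounds of rule application. We call that number its
\emph{stage}. Every true atom heads a rule whose body is true in $M$ and
whose positive atoms have smaller stages. Every rule with a false head has a
body literal that is false in $M$.

A set $Z$ of atoms is \emph{unfounded} w.r.t.\ $I$ if every rule with head in
$Z$ has a body literal that is false in $I$ or a positive body atom in $Z$.
Consider the operator that, given $I$, makes true the heads of the rules
whose bodies are true in $I$, and makes false the greatest unfounded set. The
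\emph{well-founded model} $\WF_P$ is the fixpoint reached by iterating this
operator transfinitely from $\langle\emptyset,\emptyset\rangle$. Every answer
set $M$ of $P$ satisfies $\WF_P\sqsubseteq M$~\cite{VRS91}. The definition
by alternating fixpoints used in~\cite{PSE09} gives the same
model~\cite{VG93}.

\subsection{Dependency Graphs and Cycles}

A \emph{signed digraph} has edges of the form $(a,b,+)$ and $(a,b,-)$. The
\emph{dependency graph} $D_P$ has vertex set $\At$. For each rule $r$ it has
the edges $(\mathit{head}(r),b,+)$ for $b\in\mathit{pos}(r)$ and
$(\mathit{head}(r),c,-)$ for $c\in\mathit{neg}(r)$. A \emph{splitting set} is
a set of atoms that no edge leaves. Examples are $\At$ and the set of atoms
reachable from a given atom.

Walks are directed and may repeat vertices. Cycles are directed and do not
repeat vertices; a loop is a cycle. Every edge of a closed walk lies on a
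cycle formed by edges of that walk. A cycle is \emph{negative} if it has a
negative edge, and \emph{even} if its number of negative edges is even and
nonzero. A graph is called \emph{planar} if all its finite subgraphs are.
We use two theorems on packing cycles.

\begin{fact}[Reed, Robertson, Seymour and Thomas~\cite{RRST96}]\label{f:rrst}
For every integer $k\ge0$ there is a least integer $f(k)$ such that every
finite digraph without $k+1$ vertex-disjoint cycles has a set of at most
$f(k)$ vertices meeting all its cycles.
\end{fact}

Allowing loops does not change $f$, since edges can be subdivided. We have
$f(0)=0$ and $f(1)=3$~\cite{McC93}. A recent preprint~\cite{CILNS26} gives a
polynomial upper bound on $f$; our proofs do not depend on it.

\begin{fact}[Lucchesi and Younger~\cite{LY78}, in planar dual form]\label{f:ly}
In a finite planar digraph, possibly with parallel edges, the least number of
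edges meeting all cycles equals the largest number of edge-disjoint cycles.
\end{fact}

\section{Off-Line Justifications}

Fix a program $P$ and an answer set $M$. From now on, ``true'' and ``false''
refer to $M$ unless another interpretation is named. We recall the notions
of~\cite{PSE09} in a form that also suits infinite programs.

\begin{definition}[Support]
A \emph{support} of a true atom $b$ is the body of a rule with head $b$ whose
literals are all true. A \emph{support} of a false atom $b$ is an
inclusion-minimal set of false literals that meets the body of every rule
with head $b$.
\end{definition}

Any set of literals that meets a family of bodies contains a minimal such
set. This follows from Zorn's lemma, because bodies are finite. In
particular, every atom has a support.

\begin{definition}[Justification]
Let $U\subseteq M^-$. An \emph{off-line justification} of an atom $a$
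w.r.t.\ $M$ and $U$ is a subgraph of $D_P$ containing $a$, with all its atoms
reachable from $a$, such that
\begin{itemize}
\item its atoms in $U$, called \emph{assumed}, have no outgoing edges;
\item each of its other atoms $b$ has a support $S$ for which the edges
leaving $b$ are exactly $(b,c,+)$ for $c\in S$ and $(b,c,-)$ for
$\naf c\in S$.
\end{itemize}
It is \emph{grounded} if each of its infinite walks visits only false atoms
from some point on.
\end{definition}

We omit the annotations $b^+,b^-$ and the sinks $\mathit{assume},\top,\bot$
of~\cite{PSE09}, as they can be read off from $M$ and $U$.

Call an edge of $D_P$ \emph{coherent} if it is positive and joins atoms of
equal truth value, or negative and joins atoms of different truth values. All
edges that come from supports are coherent. A closed walk of coherent edges
has an even number of negative edges, and it visits a true atom if that
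number is nonzero. Hence a grounded justification has no negative cycle. It
is also \emph{safe}, i.e., no positive cycle passes through a true atom. For
a finite graph these two properties together are equivalent to being
grounded.

\begin{definition}[Sufficient Set]
The \emph{negative reduct} of $P$ by $U\subseteq M^-$ is
$\NR(P,U)=\{r\in P\mid \mathit{head}(r)\notin U\}$. The set $U$ is
\emph{sufficient} if $\WF_{\NR(P,U)}=M$. The set of \emph{tentative
assumptions} is $\TA_P(M)=(\NANT(P)\cap M^-)\setminus \WF_P^-$.
\end{definition}

The \emph{assumptions} of~\cite{PSE09} are the sufficient subsets of
$\TA_P(M)$. Proposition~2 of that paper is stated for the larger set
$M^-\setminus\WF_P^-$, and~\cite{ATSB23} allows any false atom to be assumed.
We follow the latter convention, and return to subsets of $\TA_P(M)$ in
Section~\ref{sec:disc}.

The next two propositions carry the results of~\cite{PSE09} over to infinite
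programs. We regard them as known in substance (see
Section~\ref{sec:related}), and prove them to keep the paper self-contained.

\begin{proposition}\label{p:just}
Let $U\subseteq M^-$. Then $\WF_{\NR(P,U)}\sqsubseteq M$, and an atom is
defined in $\WF_{\NR(P,U)}$ if and only if it has a grounded justification
w.r.t.\ $M$ and $U$. Thus $U$ is sufficient if and only if every atom has
such a justification.
\end{proposition}

\begin{proposition}\label{p:ta}
The set $\TA_P(M)$ is sufficient.
\end{proposition}

\section{Optimal Assumptions}

\subsection{Optimal Sets and Escaping Walks}

To compare infinite sets of assumptions, we count only the atoms in which
they differ. This is the notion of strong minimality from infinite matching
theory~\cite{Aha91}.

\begin{definition}[Optimal Set]
A sufficient set $U$ is \emph{optimal} if
$|U\setminus V|\le|V\setminus U|$ for every sufficient set $V$.
\end{definition}

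An optimal set is inclusion-minimal and has minimum cardinality. A finite
sufficient set is optimal exactly when it has minimum cardinality. In
Example~\ref{ex:lamp}, the only optimal set is
$\{\mathit{push}(n)\mid n\ge0\}$.

Example~\ref{ex:ray} fails to have an optimal set because of an infinite path
with infinitely many negative edges. Excluding such paths is not enough.

\begin{example}\label{ex:comb}
Consider the program
\[
p(X)\IF p(s(X)). \qquad p(X)\IF \naf q(X). \qquad q(X)\IF\naf p(X).
\]
and the answer set in which exactly the atoms $p(n)$ are true. A path without
repeated atoms has at most two negative edges. However, $p(n)$ has a grounded
justification exactly when some $q(m)$ with $m\ge n$ is assumed. So a set of
false atoms is sufficient if and only if it is infinite. \eex
\end{example}

The following notion covers both examples.

\begin{definition}[Escaping Walk]\label{d:esc}
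An infinite walk in a signed digraph is \emph{escaping} if
\begin{enumerate}
\item it traverses negative edges infinitely often;
\item between any two visits to the same atom, it traverses an even number of
negative edges; and
\item it visits each atom only finitely often.
\end{enumerate}
\end{definition}

In Example~\ref{ex:comb}, the walk $p(0),q(0),p(0),p(1),q(1),p(1),\dots$ is
escaping. There is a simple test that rules out escaping walks.

\begin{observation}\label{o:level}
Suppose that the atoms have ordinal levels that do not increase along edges.
Suppose also that, whenever a negative edge $(a,b,-)$ stays within a level,
only finitely many atoms of that level are reachable from $a$. Then there is
no escaping walk.
\end{observation}

Indeed, an infinite walk eventually stays in one level, and the next negative
edge confines it to a finite set. The test applies to finite programs, to
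finitely recursive programs~\cite{BBC09} (in which each atom reaches finitely
many atoms), to locally stratified programs, and to Example~\ref{ex:lamp},
which belongs to none of these classes.

\subsection{Existence of Optimal Sets}

We can now state the main result.

\begin{theorem}\label{th:exist}
Let $P$ be a ground normal program, finite or infinite, such that $D_P$ has
no escaping walk. Every answer set $M$ of $P$ has an optimal set
$U\subseteq M^-\setminus\WF_P^-$. Every atom has a grounded justification
w.r.t.\ $M$ and $U$; in particular, it has one that is safe and has no
negative cycle.
\end{theorem}

The usual appeal to Zorn's lemma is not available here, even for minimality.
Take the rules $p\IF\naf q_i$ and $q_i\IF\naf p$ for $i\ge0$, with $p$ true.
There is no escaping walk, and the sets $\{q_i\mid i\ge n\}$ form a chain of
sufficient sets. Their intersection is not sufficient.

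The proof instead shows that a failure of optimality persists when finitely
many atoms are assumed, and can always be located further down the graph,
beyond a negative edge. Alternating these two steps traces an escaping walk.

No weaker condition on the dependency graph is enough, even if we ask only
for minimality.

\begin{theorem}\label{th:exact}
For a signed digraph $D$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D$ has no escaping walk.
\item[(b)] Every answer set of every program with dependency graph $D$ has an
optimal set.
\item[(c)] Every answer set of every program with dependency graph $D$ has an
inclusion-minimal sufficient set.
\end{enumerate}
\end{theorem}

The criterion is exact for graphs. An individual program may have optimal
sets although its graph has an escaping walk.

\section{The Number of Assumptions}

\subsection{Bounds from Even Cycles}

Assumptions serve to break even cycles. We measure the even cycles of a
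program by how many of them can be chosen without sharing a negation.

\begin{definition}[Packing Number]
For a splitting set $R$, let $\nu(R)$ be the largest number of even cycles of
$D_P$ within $R$ such that no two have a negative edge in common. If there is
no finite maximum, let $\nu(R)=\infty$.
\end{definition}

This number depends only on the graph, and not on the answer set.

\begin{theorem}\label{th:size}
Let $D_P$ have no escaping walk, let $M$ be an answer set of $P$, and let $U$
be an optimal set. For every splitting set $R$ with $\nu(R)\le k<\infty$,
\begin{enumerate}
\item $|U\cap R|\le f(k)$;
\item $|U\cap R|\le k$ if the subgraph of $D_P$ induced by $R$ is planar.
\end{enumerate}
\end{theorem}

With $R=\At$ this bounds $|U|$. For instance, if any two even cycles of a
finite program share a negative edge, then each of its answer sets is
justified from at most three assumptions. The same set $U$ also meets the
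bound in all splitting sets at once. So the number of assumed atoms in a
justification of $a$ is controlled by the even cycles reachable from $a$,
even when $U$ is infinite.

\begin{example}
In Example~\ref{ex:lamp}, let $R$ be the set of atoms reachable from
$\mathit{on}(n)$. It induces a planar graph with $\nu(R)=n$. For every answer
set, an optimal set therefore has at most $n$ atoms in $R$. If the button is
never pushed, $R$ contains $2n$ tentative assumptions. For the cycle
$a_i\IF\naf a_{i+1}$ of length $2n$, the theorem gives one assumption in
place of $n$. \eex
\end{example}

Both bounds are sharp.

\begin{proposition}\label{p:sharp}
For every $k\ge0$ there are a finite program with $\nu(\At)\le k$, an answer
set $M$ and an atom $g$ such that every grounded justification of $g$,
w.r.t.\ any $U\subseteq M^-$, has at least $f(k)$ assumed atoms. The same
holds with $k$ in place of $f(k)$ and a planar dependency graph.
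\end{proposition}

\subsection{Discussion}\label{sec:disc}

The results above may assume a false atom that never occurs negated. If this
is forbidden, their hypotheses have to be strengthened.

\begin{example}
Consider the rules
\[
h\IF\naf p_n \quad(n\ge0),\qquad p_n\IF\naf q_i\quad(i\ge n\ge 0),\qquad
q_i\IF h\quad(i\ge0),
\]
and the answer set in which exactly the atoms $p_n$ are true. Every infinite
walk returns to $h$ infinitely often, so none is escaping. The set $\{h\}$ is
optimal. The tentative assumptions are the atoms $q_i$, and a set of these is
sufficient if and only if it is infinite.

Similarly, the finite program with the rules $h\IF\naf p$, \
$p\IF\naf q_1,\dots,\naf q_n$ and $q_i\IF h$ has $\nu(\At)=1$. When $p$ is
true and $h$ may not be assumed, all $n$ atoms $q_i$ are needed. \eex
\end{example}

For $B\subseteq\At$, call a walk \emph{$B$-escaping} if it satisfies
conditions 1 and 2 of Definition~\ref{d:esc} and visits each atom of $B$ only
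finitely often. A program that passes the test of Observation~\ref{o:level}
has no $\NANT(P)$-escaping walk, by the same argument as before. In
particular, the next theorem applies to all finite programs.

\begin{theorem}\label{th:ta}
Let $D_P$ have no $\NANT(P)$-escaping walk, and let $M$ be an answer set of
$P$. There is a sufficient set $U\subseteq\TA_P(M)$ with the following
properties.
\begin{enumerate}
\item $|U\setminus V|\le|V\setminus U|$ for every sufficient
$V\subseteq\NANT(P)\cap M^-$.
\item Let $R$ be a splitting set and $k\ge0$ an integer. Suppose that among
any $k+1$ coherent even cycles within $R$, some two enter the same false atom
by negative edges. Then $|U\cap R|\le f(k)$.
\end{enumerate}
\end{theorem}

We do not claim that optimal sets can be found efficiently. For a finite
program with $\nu(\At)\le k$ and a given answer set, however, the proof of
Theorem~\ref{th:size} obtains a sufficient set of size at most $f(k)$ from
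one minimum feedback vertex set computation in an auxiliary digraph. By the
algorithm of~\cite{CLLOR08}, this takes time polynomial in the size of the
program, up to a factor that depends only on $k$.

\section{Related Work}\label{sec:related}

Explanations in ASP are surveyed in~\cite{FS19,EGS26}. We discuss first the
work on assumptions, and then the sources of our graph arguments.

\subsection{Justifications and Their Assumptions}

Off-line justifications, negative reducts and tentative assumptions are due
to Pontelli, Son and Elkhatib~\cite{PSE09}. The description of the
well-founded semantics by conditions on the infinite branches of
justifications, for infinite programs too, goes back to Denecker and De
Schreye~\cite{DD93}; see also~\cite{DBS15}. Proposition~\ref{p:just} is that
description applied to the negative reduct.

The closest later work is that of Trieu, Son and Balduccini~\cite{TSB21} and
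of Alviano, Trieu, Son and Balduccini~\cite{ATSB23}. The former obtain
minimal assumption sets by breaking cycles among tentative assumptions, an
idea that also underlies Theorem~\ref{th:size}. The latter prove that minimal
assumption sets exist, and compute sets of minimum cardinality with an ASP
solver. Their setting is finite. It includes choice rules, constraints and
stratified aggregates, and uses different inference rules; we do not treat
these extensions. To our knowledge, neither a criterion for the existence of
minimal assumptions in infinite programs nor a bound on assumptions by a
packing number has been published.

\subsection{Cycles and Infinite Graphs}

Even cycles are a familiar source of multiple answer sets~\cite{LZ04}. Sets
of atoms that meet all even cycles have been used as
backdoors~\cite{FiS15} and to bound the number of stable
models~\cite{TBSF25}. Following the edges that agree with a fixed assignment
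is a standard step in this area and in the theory of Boolean
networks~\cite{Ara08}. Fact~\ref{f:rrst} appears in connection with monotone
networks in~\cite{ARS17}. It cannot be applied to the even cycles of $D_P$
directly, since even directed cycles lack the Erd\H{o}s--P\'osa property
(see~\cite{GKKW24}). We apply it to an auxiliary digraph on the negative
edges of a system of supports. This leaves the positive cycles among false
atoms intact, as they need no assumptions.

The descent in the proof of Theorem~\ref{th:exist} is modelled on Schmidt's
rank for rayless graphs~\cite{Sch83} and on its directed analogue, the
necklace lemma of B\"urger and Melcher~\cite{BM20}. There, one either
simplifies a graph by deleting finite sets or finds an infinite substructure.
Here deletion is replaced by closure under well-founded inference.

\section{Conclusion}

We have strengthened the existence theorem for off-line justifications by
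replacing the tentative assumptions with an optimal set, for finite and
infinite normal programs without escaping walks. This is the weakest possible
condition on the dependency graph. Under it, the size of an optimal set is
bounded in every splitting set by a function of the packing number of even
cycles, and this function is exactly the Erd\H{o}s--P\'osa function of
directed cycles.

When only tentative assumptions are allowed, we have given a sufficient
condition but not an exact one. Finding an exact condition in that case, and
treating disjunction and aggregates, are left open.

\begin{thebibliography}{99}\small

\bibitem{Aha91} R.~Aharoni. Infinite matching theory. \emph{Discrete
Mathematics} 95, 5--22, 1991.

\bibitem{ATSB23} M.~Alviano, L.~L.~Trieu, T.~C.~Son and M.~Balduccini.
Explanations for answer set programming. arXiv:2308.15879, 2023.

\bibitem{Ara08} J.~Aracena. Maximum number of fixed points in regulatory
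Boolean networks. \emph{Bulletin of Mathematical Biology} 70, 1398--1409,
2008.

\bibitem{ARS17} J.~Aracena, A.~Richard and L.~Salinas. Number of fixed points
and disjoint cycles in monotone Boolean networks. \emph{SIAM Journal on
Discrete Mathematics} 31(3), 1702--1725, 2017.

\bibitem{BBC09} S.~Baselice, P.~A.~Bonatti and G.~Criscuolo. On finitely
recursive programs. \emph{Theory and Practice of Logic Programming} 9(2),
213--238, 2009.

\bibitem{BM20} C.~B\"urger and R.~Melcher. Ends of digraphs I: basic theory.
Preprint, 2020.

\bibitem{CILNS26} V.~Campos, A.~Ibiapina, R.~Lopes, R.~Nogueira and I.~Sau.
Toward a human-friendly proof of a polynomial bound for the Directed Grid
Theorem. arXiv:2611.34710, 2026.

\bibitem{CLLOR08} J.~Chen, Y.~Liu, S.~Lu, B.~O'Sullivan and I.~Razgon. A
fixed-parameter algorithm for the directed feedback vertex set problem.
\emph{Journal of the ACM} 55(5), 2008.

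\bibitem{DBS15} M.~Denecker, G.~Brewka and H.~Strass. A formal theory of
justifications. In \emph{Proc.\ LPNMR}, 250--264, 2015.

\bibitem{DD93} M.~Denecker and D.~De~Schreye. Justification semantics: a
unifying framework for the semantics of logic programs. In \emph{Proc.\
LPNMR}, 365--379, 1993.

\bibitem{EGS26} T.~Eiter, T.~Geibinger and Z.~G.~Saribatur. An XAI view on
explainable ASP: methods, systems, and perspectives. arXiv:2601.14764, 2026.

\bibitem{FS19} J.~Fandinno and C.~Schulz. Answering the ``why'' in answer set
programming: a survey of explanation approaches. \emph{Theory and Practice of
Logic Programming} 19(2), 114--203, 2019.

\bibitem{FiS15} J.~K.~Fichte and S.~Szeider. Backdoors to tractable answer
set programming. \emph{Artificial Intelligence} 220, 64--103, 2015.

\bibitem{GL88} M.~Gelfond and V.~Lifschitz. The stable model semantics for
logic programming. In \emph{Proc.\ ICLP/SLP}, 1070--1080, 1988.

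\bibitem{GKKW24} M.~Gorsky, K.~Kawarabayashi, S.~Kreutzer and S.~Wiederrecht.
Packing even directed circuits quarter-integrally. In \emph{Proc.\ STOC},
2024.

\bibitem{LZ04} F.~Lin and X.~Zhao. On odd and even cycles in normal logic
programs. In \emph{Proc.\ AAAI}, 80--85, 2004.

\bibitem{LY78} C.~L.~Lucchesi and D.~H.~Younger. A minimax theorem for
directed graphs. \emph{Journal of the London Mathematical Society} (2) 17,
369--374, 1978.

\bibitem{McC93} W.~McCuaig. Intercyclic digraphs. In \emph{Graph Structure
Theory}, Contemporary Mathematics 147, 203--245, 1993.

\bibitem{PSE09} E.~Pontelli, T.~C.~Son and O.~Elkhatib. Justifications for
logic programs under answer set semantics. \emph{Theory and Practice of Logic
Programming} 9(1), 1--56, 2009. arXiv:0812.0790.

\bibitem{RRST96} B.~Reed, N.~Robertson, P.~Seymour and R.~Thomas. Packing
directed circuits. \emph{Combinatorica} 16(4), 535--554, 1996.

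\bibitem{Sch83} R.~Schmidt. Ein Ordnungsbegriff f\"ur Graphen ohne unendliche
Wege mit einer Anwendung auf $n$-fach zusammenh\"angende Graphen.
\emph{Archiv der Mathematik} 40, 283--288, 1983.

\bibitem{TSB21} L.~L.~Trieu, T.~C.~Son and M.~Balduccini. exp(ASP$^c$):
explaining ASP programs with choice atoms and constraint rules.
arXiv:2109.08292, 2021.

\bibitem{TBSF25} V.-G.~Trinh, B.~Benhamou, S.~Soliman and F.~Fages. On the
Boolean network theory of Datalog$^\neg$. arXiv:2504.15417, 2025.

\bibitem{VG93} A.~Van~Gelder. The alternating fixpoint of logic programs with
negation. \emph{Journal of Computer and System Sciences} 47(1), 185--221,
1993.

\bibitem{VRS91} A.~Van~Gelder, K.~A.~Ross and J.~S.~Schlipf. The well-founded
semantics for general logic programs. \emph{Journal of the ACM} 38(3),
620--650, 1991.

\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition~\ref{p:just}.}

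We express well-founded reasoning inside $M$ by a closure operator. Call a
set $X\subseteq\At$ \emph{closed} if it satisfies the following conditions.
\begin{itemize}
\item[(C1)] If the body of a rule is true and all its atoms are in $X$, then
the head is in $X$.
\item[(C2)] If $Z\subseteq M^-$, and every rule with head in $Z$ has a false
body literal whose atom is in $X\cup Z$, then $Z\subseteq X$.
\end{itemize}
The set $\At$ is closed, and so is any intersection of closed sets. Hence
every $Y\subseteq\At$ has a least closed superset $\cl(Y)$. The operator
$\cl$ is monotone, and $\cl(\cl(Y)\cup Y')=\cl(Y\cup Y')$. The proposition
follows from the next two lemmas.

\begin{lemma}\label{l:wf}
Let $U\subseteq M^-$. Then $\WF_{\NR(P,U)}\sqsubseteq M$, and the atoms
defined in $\WF_{\NR(P,U)}$ are those of $\cl(U)$. In particular, $U$ is
sufficient if and only if $\cl(U)=\At$.
\end{lemma}

\begin{proof}
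Let $Q=\NR(P,U)$. The least model of $P^M$ is derived using only rules with
true heads, and these are all in $Q^M$. So $M$ is an answer set of $Q$, and
$\WF_Q\sqsubseteq M$. Let $X$ be the set of atoms defined in $\WF_Q$.

The atoms of $U$ head no rule of $Q$, so $U\subseteq X$. A rule as in (C1)
has a true head, so it belongs to $Q$, and its body is true in $\WF_Q$. Hence
its head is in $X$. Let $Z$ be as in (C2). A false literal with atom in $X$
is false in $\WF_Q$, and a false literal with atom in $Z$ is positive. So $Z$
is unfounded w.r.t.\ $\WF_Q$, and $Z\subseteq X$. Thus $X$ is closed, and
$\cl(U)\subseteq X$.

For the converse, we show by transfinite induction that every iterate $I$ in
the construction of $\WF_Q$ defines only atoms of $\cl(U)$. The initial and
limit steps are immediate. Suppose that the claim holds for $I$, and note
that $I\sqsubseteq M$. A rule whose body is true in $I$ has its head in
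$\cl(U)$, by (C1). Let $Z$ be the greatest unfounded set of $Q$ w.r.t.\ $I$.
Then $Z\subseteq\WF_Q^-\subseteq M^-$. A rule of $P$ with head in
$Z\setminus U$ belongs to $Q$. It therefore has a false literal with atom in
$\cl(U)\cup Z=\cl(U)\cup(Z\setminus U)$. By (C2),
$Z\setminus U\subseteq\cl(U)$, and so $Z\subseteq\cl(U)$.
\end{proof}

\begin{lemma}\label{l:gr}
Let $U\subseteq M^-$. An atom is in $\cl(U)$ if and only if it has a grounded
justification w.r.t.\ $M$ and $U$.
\end{lemma}

\begin{proof}
The set $\cl(U)$ is the union of an increasing transfinite sequence
$(X_\xi)$, where $X_0=U$, each successor step applies one instance of (C1) or
(C2), and unions are taken at limits. The \emph{rank} of an atom is the first
$\xi$ for which it lies in $X_\xi$. Give each true atom of $\cl(U)$ the
support by which it entered. Give each false atom of $\cl(U)\setminus U$ a
support chosen among the literals by which it entered. Ranks do not increase
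along the resulting edges, and they decrease along edges that leave true
atoms. So an infinite walk visits true atoms only finitely often. The part
reachable from any $a\in\cl(U)$ is a grounded justification of $a$.

Conversely, take a justification of an atom $a\notin\cl(U)$, and let $N$ be
the set of its atoms outside $\cl(U)$. None of these is assumed. By (C1),
every true atom of $N$ has a successor in $N$. Every false atom $b\in N$
reaches a true atom by a walk within $N$. Otherwise, the set $Z$ of atoms
reachable from $b$ within $N$ would satisfy the premise of (C2) for
$X=\cl(U)$, giving $b\in\cl(U)$. Repeating these two steps from $a$ gives a
walk that visits true atoms infinitely often. So the justification is not
grounded.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:ta}.}

We prove a more general statement, which is needed again below. A
\emph{region} is a pair $(X,R)$ of disjoint sets of atoms such that $X$ is
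closed and every coherent edge that starts in $R$ ends in $R\cup X$. Let
$\In(R)$ be the set of false atoms of $R$ that are entered by a coherent
negative edge from an atom of $R$. Note that
$\In(R)\subseteq\NANT(P)\cap M^-$.

\begin{lemma}\label{l:gen}
Let $(X,R)$ be a region.
\begin{enumerate}
\item Every true atom of $R$ is in $\cl(X\cup F)$ for some finite
$F\subseteq\In(R)$.
\item $R\subseteq\cl(X\cup\In(R))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, use induction on the stage of a true atom $b\in R$. Take
a rule $r$ for $b$ with a true body whose positive atoms have smaller stages.
Its edges are coherent, so all its body atoms are in $R\cup X$. Let $F$ be
the union of $\mathit{neg}(r)\cap R$ and the finite sets obtained for the
atoms of $\mathit{pos}(r)\cap R$. Then $F\subseteq\In(R)$ is finite, and
$b\in\cl(X\cup F)$ by (C1).

For the second item, let $Y=\cl(X\cup\In(R))$ and $Z=R\cap M^-$. By the first
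item, $X\cup R\subseteq Y\cup Z$. Every rule with head in $Z$ has a false
body literal. The corresponding edge is coherent, so the atom of this literal
is in $X\cup R$. By (C2), $Z\subseteq Y$.
\end{proof}

Apply the second item to $X=\cl(\emptyset)$ and $R=\At\setminus X$. By
Lemma~\ref{l:wf}, $X$ consists of the atoms defined in $\WF_P$, so
$\In(R)\subseteq\TA_P(M)$. Hence $\cl(\TA_P(M))=\At$. \eex

\subsection*{Proof of Theorem~\ref{th:exist}.}

In order to cover Theorem~\ref{th:ta} as well, fix a set $B$ with
$\NANT(P)\subseteq B\subseteq\At$, and let $T=B\cap M^-$. A \emph{solution}
of a region $(X,R)$ is a set $U\subseteq R\cap T$ with
$R\subseteq\cl(X\cup U)$. It is \emph{optimal} if
$|U\setminus V|\le|V\setminus U|$ for every solution $V$ of that region. A
region is \emph{bad} if it has no optimal solution.

The first lemma says that assumptions outside a region do not help inside it.

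\begin{lemma}\label{l:local}
Let $(X,R)$ be a region and $V\subseteq\At$. If $R\subseteq\cl(X\cup V)$,
then $R\subseteq\cl(X\cup(V\cap R))$. Consequently, if $V$ is a solution of
$(X,R)$, and $(X',R')$ is a region with $X\subseteq X'$ and $R'\subseteq R$,
then $V\cap R'$ is a solution of $(X',R')$.
\end{lemma}

\begin{proof}
Let $Y=\cl(X\cup(V\cap R))$ and $Y'=Y\cup(\At\setminus R)$. Note that
$Y'\cap(R\cup X)\subseteq Y$. We claim that $Y'$ is closed.

For (C1), it is enough to consider a rule with head in $R$ and a true body
whose atoms are in $Y'$. These atoms are also in $R\cup X$, so they are in
$Y$. Hence the head is in $Y$. For (C2), let $Z$ satisfy the premise for
$Y'$. For a rule with head in $Z\cap R$, the atom of the witnessing false
literal is in $(Y'\cup Z)\cap(R\cup X)\subseteq Y\cup(Z\cap R)$. Since $Y$ is
closed, $Z\cap R\subseteq Y$, and so $Z\subseteq Y'$.

As $Y'$ contains $X\cup V$, we obtain $R\subseteq\cl(X\cup V)\subseteq Y'$,
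and hence $R\subseteq Y$. For the last statement, apply this to $(X',R')$,
using $R'\subseteq\cl(X'\cup V)$.
\end{proof}

Next, finitely many assumptions cannot repair a bad region.

\begin{lemma}\label{l:finite}
Let $(X,R)$ be a bad region and let $F\subseteq R\cap T$ be finite. Put
$X'=\cl(X\cup F)$ and $R'=R\setminus X'$. Then $(X',R')$ is a bad region.
\end{lemma}

\begin{proof}
It is a region because $R\cup X\subseteq R'\cup X'$. Suppose that it has an
optimal solution $U'$. Then $U'\cup F$ is a solution of $(X,R)$. By
Lemma~\ref{l:local}, every solution $V$ of $(X,R)$ satisfies
\begin{equation}\label{eq:low}
|U'\setminus V|=|U'\setminus(V\cap R')|\le|(V\cap R')\setminus U'|
\le|V\setminus U'|.
\end{equation}
So, whenever $V\setminus U'$ is finite,
$d(V)=|V\setminus U'|-|U'\setminus V|$ is a nonnegative integer. There is at
least one such solution, namely $U'\cup F$. Choose one, $U$, with $d(U)$
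least. It differs from $U'$ in finitely many atoms.

Let $V$ be any solution of $(X,R)$. If $V\setminus U$ is finite, then so is
$V\setminus U'$. By~\eqref{eq:low}, the sets $U$, $U'$ and $V$ then differ in
finitely many atoms, and
\[
|V\setminus U|-|U\setminus V|=d(V)-d(U)\ge0 .
\]
If $V\setminus U$ is infinite, then $|V\setminus U'|=|V\setminus U|$,
and~\eqref{eq:low} gives
\[
|U\setminus V|\le|U\setminus U'|+|U'\setminus V|\le|V\setminus U| .
\]
So $U$ is an optimal solution of $(X,R)$, a contradiction.
\end{proof}

For a closed set $X$ and an atom $v$, let $\Reach(X,v)$ be the set of atoms
reachable from $v$ by coherent walks that avoid $X$. It contains $v$ if
$v\notin X$, and is empty otherwise. The pair $(X,\Reach(X,v))$ is a region.
The third lemma moves a bad region beyond a negative edge.

\begin{lemma}\label{l:descent}
Let $(X,R)$ be a bad region. There are a closed set $X'\supseteq X$ and an
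atom $v\in\In(R)\setminus X'$ such that $(X',\Reach(X',v))$ is bad and
$\Reach(X',v)\subseteq R$.
\end{lemma}

\begin{proof}
A coherent walk that starts in $R$ and avoids $X$ stays in $R$. So the
inclusion holds for every choice of $X'$ and $v$. Suppose that no choice
gives a bad region. Well-order $\In(R)$ as $(v_\xi)$, and define recursively
\[
X_\xi=\cl\Bigl(X\cup\bigcup_{\eta<\xi}U_\eta\Bigr),\qquad
R_\xi=\Reach(X_\xi,v_\xi),
\]
where $U_\xi$ is an optimal solution of $(X_\xi,R_\xi)$. If $v_\xi\in X_\xi$,
then $R_\xi$ and $U_\xi$ are empty. For $\xi<\eta$ we have
$R_\xi\subseteq\cl(X_\xi\cup U_\xi)\subseteq X_\eta$. Hence the sets $R_\xi$
are pairwise disjoint.

Let $U=\bigcup_\xi U_\xi$. Then $\cl(X\cup U)$ contains every $v_\xi$, so it
contains $R$ by Lemma~\ref{l:gen}. Thus $U$ is a solution of $(X,R)$. Let $V$
be another solution. By Lemma~\ref{l:local}, $V\cap R_\xi$ is a solution of
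$(X_\xi,R_\xi)$. So there is an injection from $U_\xi\setminus V$ into
\[
(V\cap R_\xi)\setminus U_\xi=(V\setminus U)\cap R_\xi .
\]
These injections have disjoint domains and disjoint ranges, and together they
inject $U\setminus V$ into $V\setminus U$. So $U$ is optimal, a
contradiction.
\end{proof}

\begin{lemma}\label{l:main}
If $D_P$ has no $B$-escaping walk, then there is a sufficient set
$U\subseteq T\setminus\WF_P^-$ such that $|U\setminus V|\le|V\setminus U|$
for every sufficient $V\subseteq T$.
\end{lemma}

\begin{proof}
Let $X_0=\cl(\emptyset)$ and $R_0=\At\setminus X_0$, and suppose that
$(X_0,R_0)$ is bad. We construct, for $n\ge1$, bad regions $(X_n,R_n)$ with
$R_n=\Reach(X_n,v_n)$, and finite coherent walks $w_n$ from $v_n$ to
$v_{n+1}$ within $R_n$. Lemma~\ref{l:descent} gives $X_1$ and $v_1$.

Suppose that $X_n$, $v_n$ and $w_1,\dots,w_{n-1}$ have been constructed. Let
$K_n$ be the finite set of atoms of $B\cap R_n$ that lie on these walks.
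There is a finite $F\subseteq R_n\cap T$ with $K_n\subseteq\cl(X_n\cup F)$:
put the false atoms of $K_n$ into $F$, and use Lemma~\ref{l:gen} for the true
ones. Let $X'=\cl(X_n\cup F)$ and $R'=R_n\setminus X'$. The region $(X',R')$
is bad by Lemma~\ref{l:finite}. Applying Lemma~\ref{l:descent} to it gives
$X_{n+1}$ and $v_{n+1}\in\In(R')$, with
\[
R_{n+1}\subseteq R'\subseteq R_n\setminus K_n .
\]
A coherent negative edge enters $v_{n+1}$ from an atom of $R'$, and this atom
is reachable from $v_n$ by a coherent walk within $R_n$. So we can choose
$w_n$ to end with a negative edge.

Consider the infinite walk $w_1w_2\cdots$. It traverses negative edges
infinitely often. Being coherent, it traverses an even number of them between
two visits to the same atom. An atom of $B$ on $w_n$ is either outside
$R_{n+1}$ or in $K_{n+1}$. In both cases it is outside $R_{n+2}$, so it lies
on no $w_m$ with $m\ge n+2$. The walk is therefore $B$-escaping, a
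contradiction.

Hence $(X_0,R_0)$ has an optimal solution $U$. By Lemma~\ref{l:wf}, $U$ is
sufficient and disjoint from $\WF_P^-$. If $V\subseteq T$ is sufficient, then
$V\cap R_0$ is a solution by Lemma~\ref{l:local}. Thus
$|U\setminus V|\le|(V\cap R_0)\setminus U|\le|V\setminus U|$.
\end{proof}

Theorem~\ref{th:exist} follows from Lemma~\ref{l:main} with $B=\At$, together
with Proposition~\ref{p:just}. \eex

\subsection*{Proof of Theorem~\ref{th:exact}.}

Theorem~\ref{th:exist} shows that (a) implies (b), and optimal sets are
minimal, so (b) implies (c). It remains to refute (c) when $D$ has an
escaping walk. We first extract a suitable subgraph.

\begin{lemma}\label{l:sub}
If $D$ has an escaping walk, then $D$ has a nonempty subgraph $H$ whose atoms
can be labelled true and false so that, within $H$,
\begin{enumerate}
\item[(H1)] all edges are coherent, and every false atom has exactly one
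outgoing edge;
\item[(H2)] every atom reaches both a true atom and a false atom;
\item[(H3)] for any atoms $b$ and $u$, some atom reachable from $b$ does not
reach $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_0,a_1,\dots$ be an escaping walk. Divide its atoms into two classes by
the parity of the number of negative edges traversed before a visit. This is
well defined by condition~2 of Definition~\ref{d:esc}. Whichever class we
call true, all edges of the walk are coherent.

Put $s_0=0$. Given $s_i$, let $v_i=a_{s_i}$, let $t_i$ be the time of the
last visit to $v_i$, and let $s_{i+1}=t_i+1$. The atoms $v_i$ are distinct.
With the edges traversed at the times $t_i$, they form an infinite path,
which we call the \emph{spine}. Let $L_i$ be the closed walk
$a_{s_i},\dots,a_{t_i}$, which may have no edges. It contains no $v_j$ with
$j<i$. We distinguish two cases.

\emph{Case 1: the spine has infinitely many negative edges.} Then the spine,
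with either labelling, satisfies (H1)--(H3).

\emph{Case 2: the spine is positive from some $v_{i_0}$ on.} Call the class
of $v_{i_0}$ true. Infinitely many $L_i$ contain a negative edge, and each
atom lies on only finitely many $L_i$. So we can choose
$i_0\le i_1<i_2<\cdots$ such that the walks $L_{i_n}$, $n\ge1$, are pairwise
vertex-disjoint, each contains a negative edge, and every spine atom $v_j$ on
$L_{i_n}$ has $j<i_{n+1}$.

Let $H$ consist of these walks and of the spine from $v_{i_1}$ on, with one
change: at each false atom of $L_{i_n}$, keep only the edge by which
$L_{i_n}$ leaves it for the last time. This gives (H1).

From any atom of $L_{i_n}$, following last exits leads to $v_{i_n}$. So every
atom of $H$ reaches $v_{i_n}$ for all large $n$. The atom $v_{i_n}$ is true.
It reaches the first false atom of $L_{i_n}$, because no edge leaving a true
atom was removed. This gives (H2).

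Finally, $v_{i_n}$ reaches only atoms $v_j$ with $j\ge i_n$ and atoms of
walks $L_{i_m}$ with $m\ge n$. For large $n$ these do not include a given
atom $u$. This gives (H3).
\end{proof}

Define a program $P_0$ on the vertices of $D$. It has the rule $b\IF c$ for
each edge $(b,c,+)$ of $H$, the rule $b\IF\naf c$ for each edge $(b,c,-)$ of
$H$, and a fact for each atom outside $H$. Let $M^-$ be the set of false
atoms of $H$, and let all other atoms be true.

By (H1), every rule with a false head has a false body, so $M^+$ is a model
of $P_0^M$. By (H2), each true atom of $H$ has a path to a false atom. Up to
its first false atom, this path consists of positive edges followed by one
negative edge, and so it yields a derivation in $P_0^M$. Thus $M$ is an
answer set of $P_0$.

Let $U\subseteq M^-$. We claim that an atom $b$ of $H$ has a grounded
justification if and only if it reaches $U$ in $H$. The supports of an atom
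of $H$ correspond to its individual outgoing edges. So if $b$ reaches $U$, a
shortest path to $U$ is a grounded justification. If it does not, then every
justification of $b$ contains an infinite walk. From a false atom, this walk
is forced until it meets a true atom, which happens by (H1) and (H2). So the
justification is not grounded.

The atoms outside $H$ are facts. Hence $U$ is sufficient if and only if every
atom of $H$ reaches $U$. Let $U$ be sufficient. It is nonempty, so take
$u\in U$. By (H3), every atom of $H$ reaches an atom that does not reach $u$,
and this atom must reach $U\setminus\{u\}$. So $U\setminus\{u\}$ is
sufficient, and no sufficient set is minimal.

It remains to make the dependency graph equal to $D$. Every atom heads a rule
of $P_0$. For each edge $(b,c,s)$ of $D$ outside $H$, add a copy of some rule
of $P_0$ for $b$, with $c$ or $\naf c$ added to its body according to the
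sign $s$. Each new body contains the body of an old rule with the same head.
Such rules change neither the least model of the reduct nor the closed sets.
So $M$ remains an answer set, and by Lemma~\ref{l:wf} it has the same
sufficient sets. \eex

\subsection*{Proof of Theorem~\ref{th:size}.}

We use the following compactness principle. If every finite subfamily of a
family of finite sets can be met by at most $c$ elements, then so can the
whole family. Indeed, having at most $c$ elements and meeting a given finite
set are closed conditions in the product topology on subsets.

Choose a support for every atom of the splitting set $R$, such that the
positive atoms in the support of a true atom have smaller stages. Let
$\Sigma$ be the resulting subgraph of $D_P$ on $R$. All its edges are
coherent, so all its negative cycles are even. The first lemma reduces the
theorem to meeting these cycles.

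\begin{lemma}\label{l:hit}
Suppose that $D_P$ has no escaping walk. Let $T\subseteq M^-$, and let
$U\subseteq T$ be sufficient, with $|U\setminus V|\le|V\setminus U|$ for all
sufficient $V\subseteq T$. If a finite set $U'\subseteq R\cap T$ meets every
negative cycle of $\Sigma$, then $|U\cap R|\le|U'|$.
\end{lemma}

\begin{proof}
Delete from $\Sigma$ the edges that leave atoms of $U'$. Suppose that an
infinite walk in the remaining graph visits true atoms infinitely often. It
cannot stay among true atoms forever, since stages would decrease. So it
traverses negative edges infinitely often. No closed segment of it contains a
negative edge, since the remaining graph has no negative cycle. Hence it
never returns to an atom after traversing a negative edge. It is therefore
escaping, a contradiction.

So the remaining graph contains a grounded justification w.r.t.\ $U'$ of
every atom of $R$. By Lemma~\ref{l:gr}, $R\subseteq\cl(U')$. Put
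$V=(U\setminus R)\cup U'$. Then $U\subseteq\cl(V)$, so $V$ is sufficient. It
follows that
\[
|(U\cap R)\setminus U'|=|U\setminus V|\le|V\setminus U|=|U'\setminus U| .
\]
Adding $|U\cap U'|$ to both sides gives the claim.
\end{proof}

\begin{lemma}\label{l:mark}
Let some edges of a digraph be \emph{marked}, and let the marked edges be
divided into classes, so that the edges of each class end in the same vertex.
Suppose that there are no $k+1$ cycles, each with a marked edge, such that no
class meets two of them. Then there are at most $f(k)$ classes that together
meet every cycle with a marked edge.
\end{lemma}

\begin{proof}
Form a digraph $G$ whose vertices are the classes. It has an edge from $C$ to
$C'$ if some walk starts at the common end of $C$, follows zero or more
unmarked edges, and finishes with an edge of $C'$.

A cycle of $G$ yields a closed walk in the original digraph that has marked
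edges, all of them in classes on that cycle. This walk contains a cycle with
a marked edge. So $G$ has no $k+1$ vertex-disjoint cycles. By
Fact~\ref{f:rrst} and compactness, some set of at most $f(k)$ classes meets
all cycles of $G$.

Now take a cycle of the original digraph with a marked edge. The classes of
its marked edges, in order, form a closed walk of $G$. That walk contains a
cycle of $G$, and hence one of the chosen classes.
\end{proof}

For the first item of the theorem, mark the negative edges of $\Sigma$, each
as a class of its own. Since $\nu(R)\le k$, Lemma~\ref{l:mark} gives at most
$f(k)$ negative edges that meet all negative cycles of $\Sigma$. Each of them
is coherent, so it has exactly one false end. Let $U'$ be the set of these
ends, and apply Lemma~\ref{l:hit} with $T=M^-$.

For the second item, it is enough in the same way to meet the negative cycles
of $\Sigma$ by at most $k$ negative edges. By compactness, we need only do
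this for each finite subgraph $\Sigma_0$ of $\Sigma$.

Consider the strongly connected components of the graph formed by the
positive edges of $\Sigma_0$. Contract each component to a vertex, and delete
the positive edges inside it. The resulting digraph $\Sigma_1$ is planar, and
each of its cycles has a negative edge. Let $N$ be its number of negative
edges. Replace every positive edge by $N+1$ parallel copies to obtain
$\Sigma_2$, and let $Z$ be a smallest set of edges meeting all cycles of
$\Sigma_2$.

We have $|Z|\le N$, so $Z$ omits a copy of every positive edge. Hence the
negative edges in $Z$ already meet all cycles of $\Sigma_1$. A negative cycle
of $\Sigma_0$ contracts to a closed walk of $\Sigma_1$ with at least one
edge, so it too contains a negative edge of $Z$.

By Fact~\ref{f:ly}, $\Sigma_2$ has $|Z|$ edge-disjoint cycles. Each has a
negative edge. By inserting positive paths inside the components, each lifts
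to a closed walk of $\Sigma_0$ with the same negative edges, and this walk
contains an even cycle. We obtain $|Z|$ even cycles with no negative edge in
common. Therefore $|Z|\le\nu(R)\le k$. \eex

\subsection*{Proof of Proposition~\ref{p:sharp}.}

By the minimality of $f(k)$, there is a finite digraph $G$ without $k+1$
vertex-disjoint cycles in which $f(k)$ vertices are needed to meet all
cycles. For each vertex $v$ of $G$, with out-neighbours $w_1,\dots,w_d$, take
the rules
\[
v\IF\naf\bar v. \qquad\qquad \bar v\IF\naf w_1,\dots,\naf w_d.
\]
Add one rule with head $g$ whose body consists of all atoms $\bar v$. Making
exactly $g$ and the atoms $\bar v$ true gives an answer set $M$.

The cycles of the dependency graph correspond to those of $G$. Two cycles
through the same vertex $v$ share the negative edge $(v,\bar v,-)$. Hence
$\nu(\At)\le k$.

Every atom has exactly one support. A justification of $g$ thus contains all
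atoms $\bar v$ with all their edges. It also contains the edge $(v,\bar v,-)$
for every vertex $v$ on a cycle of $G$, unless $v$ is assumed. If the
justification is grounded, its assumed atoms must therefore meet all cycles
of $G$. So there are at least $f(k)$ of them.

For the planar statement, let $G$ consist of $k$ disjoint loops. \eex

\subsection*{Proof of Theorem~\ref{th:ta}.}

Lemma~\ref{l:main}, with $B=\NANT(P)$ and $T=B\cap M^-$, gives a sufficient
set $U\subseteq\TA_P(M)$ with the first property.

For the second property, form $\Sigma$ as in the proof of
Theorem~\ref{th:size}. Mark its negative edges that end in false atoms, and
put two of them in the same class when they end in the same atom. By
coherence, the cycles with a marked edge are exactly the negative cycles of
$\Sigma$, and they are even. The hypothesis on $R$ allows us to apply
Lemma~\ref{l:mark}. The ends of the chosen classes form a set
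$U'\subseteq R\cap T$, of size at most $f(k)$, that meets every negative
cycle of $\Sigma$. Every escaping walk is $B$-escaping, so $D_P$ has none.
Lemma~\ref{l:hit} now gives $|U\cap R|\le f(k)$. \eex

\end{document}
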